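# Learning Halfspaces from One-Sided Inaccurate Supervision with Overestimated Weights: A Subset-Sum Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When observed positive labels are accurate but true positives may be recorded as negative at an instance-dependent rate, the true risk can be recovered by importance weighting. The weights must be estimated, and a perturbation analysis charges their error linearly. We ask how much of this charge an efficient learner has to pay. We consider true labels given by a halfspace, noise rates at most a known $h<1$, and weights that overestimate the true ones by a total *surplus* $\Delta$. Write the negative class as a mixture of $K$ log-concave clusters and an arbitrary remainder. The positive class is arbitrary, and no margin is assumed.

We give a learner that uses polynomially many examples, arithmetic operations and linear programs. Its risk approaches the largest mass, not exceeding $\Delta$, that can be assembled from whole clusters and part of the remainder. If there is no remainder and every cluster outweighs $\Delta$, inaccurate weights thus cost no accuracy. We also show that statistical query learners of any given polynomial complexity cannot beat this subset sum, once $\Delta$ is small enough relative to $h$ times the positive class-prior.

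## 1 INTRODUCTION

In tasks such as bug detection, a reported positive can be trusted, whereas an instance marked negative may be a positive that was overlooked. Zhang, Zhao, Jiang and Zhou [22] model this by an instance-dependent *hardness* $h(x)\le h$, the probability of overlooking a positive. They rewrite the true risk by reweighting, giving each observed positive the weight $\sigma_+(x)=1/(1-h(x))$. Their risk bounds are stated for the true weights, while their algorithm estimates the weights from pseudo-labels. This raises a question: *how wrong may the weights be before an efficient learner loses accuracy?*

We study this question when the true labels are given by a halfspace and the available weight $s$ satisfies $s\ge\sigma_+$. Such a weight always exists, since one may take the constant $1/(1-h)$. The reweighted positives then have mass $\theta_P+\Delta$, where $\theta_P$ is the true class-prior. Using $s$ in place of $\sigma_+$ changes the rewritten zero-one risk by up to $\Delta$, which suggests a loss linear in $\Delta$.

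We find a staircase instead. Suppose the negative class consists of log-concave clusters of masses $\pi_1,\dots,\pi_K$. The surplus can conceal a whole cluster from an efficient learner, but it cannot conceal part of one. The resulting risk is

$$\max\Big\{\sum_{j\in J}\pi_j:\ J\subseteq\{1,\dots,K\},\ \sum_{j\in J}\pi_j\le\Delta\Big\}.$$

For example, let $\theta_P=0.2$ and let the clusters have masses $0.5$ and $0.3$. Weights that are too large by any factor below $2.5$ still allow arbitrarily small risk. Near that factor, the linear bound is worse than the risk of a constant classifier.

Our contributions, all in the setting above, are as follows.

- (i) **An algorithm.** It attains the subset sum, up to a slack $\epsilon$ in both $\Delta$ and the risk, at a cost polynomial in the dimension $d$, $K$, $1/\epsilon$ and $1/(1-h)$ (Theorem 3). The clusters are unknown, may overlap, and may have arbitrary, even singular, covariances.
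- (ii) **A threshold.** If the negative class is one log-concave distribution, no weight estimate is needed when the observed positive rate is below $1-h$ (Corollary 1).
- (iii) **A matching lower bound.** For sufficiently small surplus, statistical query learners cannot beat the subset sum, even if they also see $d^{3/4}$ correctly labeled examples (Theorem 4). The threshold in (ii) is sharp in the same sense.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 presents the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 RELATED WORK

**Inaccurate Supervision.** Importance reweighting for label noise was studied by Liu and Tao [16] and extended to one-sided instance-dependent noise in [22]. With separable labels the weights are statistically unnecessary: it suffices to cover the observed positives with as few unlabeled points as possible [15, 18]. That optimization problem is nonconvex, so our question is computational.

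One-sided noise reduces to Massart noise. For arbitrary marginals, efficient learners reach a noisy-label error equal to the noise bound [4, 10], and statistical query (SQ) learners cannot do better [19]. This gives the linear bound $\Delta$. We use it as a starting point (Lemma 1) and do not count it as a contribution.

Arbitrarily small true risk is achievable in polynomial time for halfspaces through the origin under isotropic log-concave marginals [8]. For general halfspaces, the SQ complexity is superpolynomial even under Gaussian marginals, for both Massart noise [5] and adversarial one-sided noise [9]. The latter work also notes an efficient Gaussian special case. The positive-only learner of [14] relies on polynomial approximation, whose degree grows with the accuracy. Recent agnostic learners for log-concave marginals [6, 23] guarantee risk roughly proportional to the fraction of flipped labels. Talwar [20] treats log-concave mixtures under a margin assumption. We know of no earlier result that handles an arbitrary positive class and unrestricted log-concave clusters in polynomial time, or that identifies the subset sum.

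**Incomplete Supervision.** Growing a set of reliable negatives by refitting is the idea of the mapping-convergence method [21], which relies on the absence of gaps in the negative data. Self-training and co-training have been analyzed under expansion [1] and for two-component log-concave mixtures [12]. Our growth step adds one random unlabeled point to the pseudo-negatives and needs no margin. Its analysis uses a quantity related to the disagreement coefficient [13]. Theorem 2 is an affine-invariant relative of the bound in [2] for halfspaces through the origin.

## 3 PRELIMINARIES

**Problem Setup.** Instances are drawn from a distribution $\mu$ on $\mathbb R^d$, with $d\ge2$. Let $\mathcal H$ consist of the open halfspaces, $\emptyset$ and $\mathbb R^d$. The true label is $y=-1$ exactly on an unknown $H^*\in\mathcal H$. We write $\theta_N=\mu(H^*)$ and $\theta_P=1-\theta_N$.

We identify a classifier with the set $A$ that it labels negative. Its *risk* and its *leak* are

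$$R(A)=\mu(A\triangle H^*),\qquad L(A)=\mu(A\setminus H^*).$$

A negative is always observed as $\hat y=-1$. A positive is observed as $\hat y=-1$ with unknown probability $h(x)\le h$, where $h\in(0,1)$ is known. Put $c=1-h$ and $\theta_{\tilde P}=\Pr[\hat y=+1]$. The learner draws noisy examples $(x,\hat y)$ and unlabeled examples $x$. We count arithmetic operations and treat linear programming as a primitive, as is needed to output a halfspace even without noise.

*Definition 1 (Surplus).* An *overestimate* is a known function $s:\mathbb R^d\to[1,1/c]$ with $s\ge\sigma_+$ on the positive class. Its *surplus* is

$$\Delta=\mathbb E\big[(s(x)-\sigma_+(x))\mathbf 1\{\hat y=+1\}\big]=\mathbb E\big[s(x)\mathbf 1\{\hat y=+1\}\big]-\theta_P .$$

If $s\le\lambda\sigma_+$, then $\Delta\le(\lambda-1)\theta_P$. The constant $s=1/c$ has surplus $\theta_{\tilde P}/c-\theta_P$. The learner does not know $\Delta$ or $\theta_P$.

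*Definition 2 (Concealable Mass).* Write the restriction of $\mu$ to $H^*$ as $\pi_0Q_0+\sum_{j=1}^K\pi_jQ_j$. The *clusters* $Q_1,\dots,Q_K$ are log-concave distributions, possibly supported on affine subspaces, and the *remainder* $Q_0$ is any distribution. For $t\ge0$ define

$$\Lambda(t)=\max\Big\{u+\sum_{j\in J}\pi_j:\ 0\le u\le\pi_0,\ J\subseteq\{1,\dots,K\},\ u+\sum_{j\in J}\pi_j\le t\Big\}.$$

Every distribution has such a decomposition. The function $\Lambda$ is nondecreasing and right-continuous, and $\Lambda(t)\le t$.

**Tools.** We use three known results.

*Fact 1 ([3]).* For a class of VC dimension $v$, a sample of size $O(\beta^{-1}(v\log(2/\beta)+\log(1/\delta)))$ meets every set of mass greater than $\beta$, with probability at least $1-\delta$.

*Fact 2 ([10, Theorem 1.8], with confidence boosted by validation).* Suppose the labels of a halfspace are flipped with instance-dependent probability at most $\eta<1/2$, under any marginal. With $\mathrm{poly}(d,1/\xi,\log(1/\delta))$ examples and operations, one can find an efficiently evaluable classifier whose error on the noisy labels is at most $\eta+\xi$, with probability at least $1-\delta$.

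*Fact 3 ([17, Section 5]).* Log-concavity is preserved by affine maps and by conditioning on convex sets. An isotropic log-concave density on $\mathbb R$ is at most $1$. There is an absolute $a\in(0,1]$ such that every isotropic log-concave density on $\mathbb R^2$ is at least $a$ on the disc of radius $a$ about the origin.

## 4 LEARNING WITH OVERESTIMATED WEIGHTS

The learner has two stages. The first uses the weights to find a nearly pure set of negatives that misses about $\Delta$ of the negative mass. The second uses unlabeled data to complete every cluster that this set has entered.

### 4.1 Finding a Seed from Inaccurate Supervision

The seed is obtained by repeatedly removing the points that a Massart learner labels positive.

**LEMMA 1.** *For any $\nu\in(0,1)$, using $\mathrm{poly}(d,1/\nu,1/c)$ examples and operations, one can find an efficiently evaluable set $A$ such that, with probability at least $0.99$,*

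$$L(A)\le\nu,\qquad \mu(A)\ge\theta_N-\Delta-\nu .$$

PROOF. If $\hat y=+1$, set $z=1$ with probability $c\,s(x)$. In all other cases set $z=0$. Then $\mathbb E[z|x]$ is zero on negatives and at least $c$ on positives, and $\mathbb Ez=c(\theta_P+\Delta)$.

Let $\eta=h/(1+h)$. Give an example the artificial label $+1$ if $z=1$. If $z=0$, give it $+1$ with probability $\eta$ and $-1$ otherwise. Negatives are flipped with probability $\eta$, and positives with probability at most $(1-\eta)h=\eta$. So Fact 2 applies, also after conditioning on $x$ lying in any set.

Put $I=\lceil\log_2(2/(c\nu))\rceil$, $\xi=c\nu/(4I)$ and $C_0=\mathbb R^d$. For $i=0,\dots,I-1$, run Fact 2 on examples from $C_i$. Let $D_i\subseteq C_i$ be the part labeled positive, and set $C_{i+1}=C_i\setminus D_i$. To collect the $M$ examples needed in a round, draw $O((M+\log I)/\nu)$ examples, and stop early if too few lie in $C_i$. Output the last set $C_i$. With probability at least $0.99$, every run succeeds and an early stop occurs only if $\mu(C_i)<\nu$.

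Let $a_i=\mathbb E[z\mathbf 1_{C_i}]$. Since $1-2\eta=c(1-\eta)$, the unnormalized noisy error in round $i$ is

$$\eta\mu(C_{i+1})+(1-\eta)\big(a_{i+1}+\mu(D_i)-a_i+a_{i+1}\big)=\eta\mu(C_i)+(1-\eta)\big(c\mu(D_i)+2a_{i+1}-a_i\big).$$

This is at most $(\eta+\xi)\mu(C_i)$, so

$$c\,\mu(D_i)+2a_{i+1}\le a_i+2\xi. \tag{1}$$

By (1), $a_{i+1}\le a_i/2+\xi$. Hence $cL(C_I)\le a_I\le2^{-I}+2\xi\le c\nu$. After an early stop, $L(A)\le\mu(A)<\nu$.

Also by (1), $c\mu(D_i)\le a_i-a_{i+1}+2\xi$. Summing over the completed rounds gives $c(1-\mu(A))\le a_0+2I\xi\le c(\theta_P+\Delta+\nu)$. □

### 4.2 Growing the Seed by Incomplete Supervision

Draw $O((d/(c\nu))\log(2/(c\nu)))$ noisy examples, and let $\tilde P$ be the observed positives among them. Apply Fact 1 to the sets $H\times\{+1\}$. With probability at least $0.99$, every $H\in\mathcal H$ disjoint from $\tilde P$ has $\Pr[x\in H,\hat y=+1]\le c\nu$, and therefore

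$$L(H)\le\nu\quad\text{for all }H\in\mathcal H\text{ with }H\cap\tilde P=\emptyset. \tag{2}$$

For a finite set $S$, let $\mathrm{Fit}(S)$ return any $H\in\mathcal H$ that contains $S$ and is disjoint from $\tilde P$, or report failure if there is none. This is one linear program. It succeeds whenever $S\subseteq H^*$.

**The Probing Procedure.** Below, $U_0,\dots,U_T$ are fresh unlabeled batches of size $m$. The *probes* $x_1,\dots,x_T$ are fresh unlabeled points.

1. Set $H_1=\mathrm{Fit}(U_0\cap A)$, or $H_1=\emptyset$ on failure.
2. For $t=1,\dots,T$, set $H_{t+1}=\mathrm{Fit}((U_t\cap H_t)\cup\{x_t\})$, or $H_{t+1}=H_t$ on failure.
3. Output $\hat H$, chosen uniformly from $H_1,\dots,H_T$.

Each round keeps the current pseudo-negatives and tries to add one arbitrary point. To measure progress, we ask how far the classifier must move to admit that point.

*Definition 3 (Resistance).* For a distribution $Q$ and $H\in\mathcal H$, let

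$$\rho^Q_H(x)=\inf\{Q(H\triangle H'):\ H'\in\mathcal H,\ x\in H'\},\qquad \Gamma(H)=\mathbb E\big[\rho_H^\mu(x)\mathbf 1\{y=-1\}\big].$$

The function $\rho_H^Q$ is upper semicontinuous, hence measurable. The next theorem shows that probing makes $\Gamma$ small under every marginal.

**THEOREM 1.** *Let $\alpha\in(0,1)$, $T\ge1$ and $\beta=\alpha/T$. Set $m=\lceil C(d/\beta)\log(2/\beta)\rceil$ for a large absolute constant $C$, and $\nu=1/(100m)$. Suppose that $L(A)\le\nu$ and that (2) holds. Then, with probability at least $0.97$,*

$$L(\hat H)\le\nu,\qquad\mu(\hat H)\ge\mu(A)-\alpha,\qquad\Gamma(\hat H)\le600/T .$$

PROOF. Put $H_0=A$. Every $H_t$ has leak at most $\nu$, which gives the first claim.

Call $U_t$ *clean* if $U_t\cap H_t\subseteq H^*$. Given the past, this has probability at least $1-m\nu=0.99$. Call $U_t$ a *net* if every $H\in\mathcal H$ containing $U_t\cap H_t$ satisfies $\mu(H_t\setminus H)\le\beta$. By Fact 1, this has conditional probability at least $1-\beta/100$.

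With probability at least $0.98$, the batch $U_0$ is clean and $U_0,\dots,U_{T-1}$ are nets. Then the first call succeeds, and each of the first $T$ calls loses mass at most $\beta$. This gives the second claim.

For the third claim, fix $t\ge1$ and write

$$\mu(H_{t+1})-\mu(H_t)=\mu(H_t\triangle H_{t+1})-2\mu(H_t\setminus H_{t+1}). \tag{3}$$

If $U_t$ is clean and $x_t\in H^*$, the call succeeds and $x_t\in H_{t+1}$. The symmetric difference then has mass at least $\rho^\mu_{H_t}(x_t)$. The probe is independent of the batch, so the first term on the right of (3) has conditional expectation at least $0.99\,\Gamma(H_t)$. The net property gives $\mathbb E\,\mu(H_t\setminus H_{t+1})\le2\beta$. Summing (3) over $t$,

$$1\ \ge\ 0.99\sum_{t=1}^T\mathbb E\,\Gamma(H_t)-4\beta T .$$

Since $\beta T<1$, we obtain $\mathbb E\,\Gamma(\hat H)\le6/T$. By Markov's inequality, the third claim fails with probability at most $0.01$. □

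*Remark 1.* The proof uses only a bound on the VC dimension and the routine Fit. One-sidedness is essential to the argument, because avoiding the observed positives is what keeps the pseudo-negatives clean.

### 4.3 A Split Cluster Has Large Resistance

We now show that $\Gamma$ cannot be small while the classifier cuts through a cluster. The bound does not depend on the position or shape of the cluster.

**THEOREM 2.** *There is an absolute $c_0>0$ such that, for every log-concave $Q$ on $\mathbb R^d$ and every $H\in\mathcal H$,*

$$\mathbb E_{x\sim Q}\,\rho_H^Q(x)\ \ge\ \frac{c_0}{\sqrt d}\,\min\{Q(H),1-Q(H)\}^2 .$$

PROOF. *Reduction to an even split.* Let $p$ be the minimum in the statement, and assume $p>0$. Write $H=\{f<0\}$ with $f$ affine. Then $f$ is not constant on the support of $Q$, so $f(x)$ has a density. Choose a possibly unbounded slab $\{b_1<f<b_2\}$ with mass $p$ on each side of $\{f=0\}$, and let $Q'$ be $Q$ conditioned on it.

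Then $Q'$ is log-concave, $Q'(H)=1/2$ and $Q\ge2pQ'$. Consequently $\mathbb E_Q\rho_H^Q\ge4p^2\,\mathbb E_{Q'}\rho_H^{Q'}$. It therefore suffices to treat $Q(H)=1/2$.

*Normalization.* The claim is affine invariant. We may restrict to the affine hull of the support and take $Q$ isotropic on $\mathbb R^{d'}$. If $d'=1$, append an independent Gaussian coordinate, which can only decrease $\rho$. Thus $2\le d'\le d$. Write $H=\{w\cdot x<b\}$ with $\|w\|=1$. By Fact 3 and Markov's inequality, the set

$$G=\{x:\ w\cdot x\ge b+1/4,\ \|x\|\le\sqrt{8d'}\}$$

has mass at least $1/2-1/4-1/8=1/8$. Fix $x\in G$ and $H'\ni x$. It suffices to show $Q(H\triangle H')=\Omega(1/\sqrt d)$. This is clear if $H'$ is the whole space. Otherwise, project onto a plane containing both normals, and let $\varphi$ be the projected density.

*A square of constant density on the boundary.* Choose $w'\in\{w,-w\}$ so that the boundary of $H$ is $\{w'\cdot u=|b|\}$. The planar set $\{w'\cdot u\ge|b|+1/4,\ \|u\|\le4\}$ has mass at least $1/2-1/4-2/16=1/8$. It therefore contains a point $u_0$ with $\varphi(u_0)\ge1/(128\pi)$.

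Put $\lambda=|b|/(w'\cdot u_0)$ and $o=\lambda u_0$. The point $o$ lies on the boundary of $H$, with $\|o\|\le4$ and $1-\lambda\ge1/16$. Take convex combinations of $u_0$ with the disc of Fact 3. Log-concavity gives $\varphi\ge a':=\min\{a,1/(128\pi)\}$ on the disc of radius $a/16$ about $o$.

Choose orthonormal coordinates centered at $o$ in which $H=\{u_2<0\}$. Then $\varphi\ge a'$ on $[-r,r]^2$, where $r=a/32$. The projection $\bar x$ of $x$ has $\bar x_2\ge1/4$ and $|\bar x_1|\le M:=4+\sqrt{8d'}$.

*Admitting $\bar x$ moves the boundary within the square.* Let $\kappa=r/(16M)$. Suppose that $H\triangle H'$ occupies area less than $r\kappa/2$ in the square. By Fubini's theorem, it has a vertical section of length less than $\kappa$ over some point of $[-r,-r/2]$, and another over some point of $[r/2,r]$.

On a vertical line where $H'$ is empty, the whole line or an upward ray, that length is at least $r>\kappa$. Hence $H'=\{u_2<\ell(u_1)\}$ for an affine $\ell$, and $|\ell|<\kappa$ at the two points. It follows that $|\ell(0)|<\kappa$ and that the slope of $\ell$ has magnitude less than $2\kappa/r$. Thus

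$$\ell(\bar x_1)<\kappa+2\kappa M/r\le1/64+1/8<\bar x_2 ,$$

contradicting $x\in H'$. We conclude that $Q(H\triangle H')\ge a'r^2/(32M)$, and $M\le7\sqrt d$. □

### 4.4 The Subset-Sum Bound

Combining the two stages gives our main result.

**THEOREM 3 (RISK WITH OVERESTIMATED WEIGHTS).** *In the setting of Section 3, let the learner be given an overestimate $s$, an integer $K\ge1$ and $\epsilon\in(0,1)$. It uses $\mathrm{poly}(d,K,1/\epsilon,1/(1-h))$ examples and operations, and $O(K\sqrt d/\epsilon^2)$ linear programs of polynomial size. With probability at least $0.95$, it outputs $\hat H\in\mathcal H$ such that, for every decomposition with at most $K$ clusters,*

$$R(\hat H)\ \le\ \Lambda(\Delta+\epsilon)+\epsilon .$$

PROOF. Put $\alpha=\epsilon/4$ and $T=\lceil600K\sqrt d/(c_0\alpha^2)\rceil$. Take $m$ and $\nu$ from Theorem 1, so that $\nu\le\alpha$. Find a seed by Lemma 1 and run the probing procedure. Lemma 1, (2) and Theorem 1 hold together with probability at least $0.95$.

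On this event, the mass of false positives satisfies

$$F:=\mu(H^*\setminus\hat H)=\theta_N-\mu(\hat H)+L(\hat H)\le\Delta+3\alpha. \tag{4}$$

For $j\ge1$, let $b_j=\pi_j\min\{Q_j(\hat H),1-Q_j(\hat H)\}$. Since $\mu\ge\pi_jQ_j$, we have $\rho^\mu_{\hat H}\ge\pi_j\rho^{Q_j}_{\hat H}$. Theorem 2 and the Cauchy–Schwarz inequality give

$$\frac{600}{T}\ge\Gamma(\hat H)\ge\sum_{j\ge1}\pi_j^2\,\mathbb E_{Q_j}\rho_{\hat H}^{Q_j}\ge\frac{c_0}{\sqrt d}\sum_{j\ge1}b_j^2\ge\frac{c_0}{K\sqrt d}\Big(\sum_{j\ge1}b_j\Big)^2 .$$

Hence $\sum_jb_j\le\alpha$. Define

$$J=\{j\ge1:Q_j(\hat H)<1/2\},\qquad V=\pi_0\big(1-Q_0(\hat H)\big)+\sum_{j\in J}\pi_j .$$

A cluster in $J$ contributes $\pi_j-b_j$ to $F$, and any other cluster contributes $b_j$. So $|F-V|\le\alpha$, and (4) yields $V\le\Delta+\epsilon$. The number $V$ is one of the sums allowed in Definition 2, so $V\le\Lambda(\Delta+\epsilon)$. Finally, $R(\hat H)=F+L(\hat H)\le V+2\alpha$. □

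**COROLLARY 1.** *In the setting of Theorem 3, the risk is at most $\epsilon$ with probability at least $0.95$ in each of the following cases.*

- (a) *There is no remainder, and every cluster has mass greater than $\Delta+\epsilon$.*
- (b) *The distribution of $x$ given $y=-1$ is log-concave, $s\equiv1/(1-h)$, and $\theta_{\tilde P}<(1-h)(1-\epsilon)$.*

PROOF. In case (a), $\Lambda(\Delta+\epsilon)=0$. In case (b), the single cluster satisfies $\theta_N-\Delta=1-\theta_{\tilde P}/(1-h)>\epsilon$, so (a) applies. □

*Remark 2.* Case (b) estimates no weights, and its condition on $\theta_{\tilde P}$ can be checked from the noisy labels. The ratio $\theta_{\tilde P}/(1-h)$ appears in [22, Theorem 2] as a coefficient of the Rademacher complexity. Here it decides whether our learner is guaranteed to succeed.

*Remark 3.* If $\mu$ is a mixture of $K$ log-concave distributions, so is its normalized restriction to $H^*$. Theorem 3 then applies with no remainder, although the learner never estimates the mixture.

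## 5 LOWER BOUND

We now show that the surplus can conceal any collection of clusters that it can pay for, provided it is small enough.

*Definition 4 (Restricted Learner).* A *$k$-restricted learner* on $\mathbb R^{d+1}$ sees at most $d^{3/4}$ independent triples $(x,y,\hat y)$, including the true labels. It also makes at most $\exp(d^{3/4})$ adaptive queries $\phi(x,\hat y)\in[-1,1]$, each answered by $\mathbb E\phi$ up to error $d^{-k}$. Its computation and its output classifier are unrestricted.

**THEOREM 4.** *For every integer $k\ge1$ there is $\omega_k>0$ with the following property. Fix $h\in(0,1)$, masses $\theta_P>0$ and $\pi_0,\dots,\pi_K\ge0$ summing to one, and $0\le\Delta\le\omega_kh\theta_P$. For every $k$-restricted learner, there is an instance with these parameters and $s\equiv1/(1-h)$, together with valid query answers, on which the risk is at least $\Lambda(\Delta)-o(1)$ with probability $1-o(1)$ as $d\to\infty$.*

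The construction uses the quadrature "pancakes" of [7] and displaces a thin layer between the two labels, as in [19]. We displace only the outermost layer. This keeps the target linear and the concealed class log-concave, and it makes the surplus equal to the concealed mass.

**The Hard Instance.** Put $q=10(k+1)$ and $\tau=d^{-(k+1)}$. Let $t_1<\dots<t_q$ and $p_1,\dots,p_q>0$ be the Gauss–Hermite nodes and weights. They match the moments of $\mathcal N(0,1)$ up to degree $2q-1$, and $p_1\le1/2$ by symmetry. Set $\omega_k=p_1/2$. Below, $d$ is large and constants $C$ depend only on $k$.

For a unit vector $v\in\mathbb R^d$ and a law $W$ on $\mathbb R$, let $G_v^W$ have law $W$ along $v$ and be independently standard Gaussian orthogonally to $v$. Define a *block* as follows. Draw $i$ with probability $p_i$, and independently set $\hat y=-1$ with probability $h$ and $\hat y=+1$ otherwise.

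- If $i=1$ and $\hat y=-1$, set $y=-1$ and draw $x\sim G_v^W$ with $W$ uniform on $[t_1-\tau,t_1)$.
- Otherwise, set $y=+1$ and draw $x\sim G_v^W$ with $W$ uniform on $[t_i,t_i+\tau)$.

The negatives form one log-concave layer of mass $hp_1$. The hardness is $0$ on the first positive layer and $h$ on the others. A unit of positive mass with hardness $h'$ contributes $(h-h')/(1-h)$ to the surplus. The first positive layer has mass $(1-h)p_1$, so the surplus of the block is also $hp_1$.

Write $\Lambda=\Lambda(\Delta)=u+\sum_{j\in J}\pi_j$, and assume $\Lambda>0$. Add a coordinate $x_0$ and let $H^*=\{x_0+v\cdot x<t_1\}$. Place the block at $x_0=0$ with total mass $M=\Lambda/(hp_1)$, so that $2\Lambda\le M\le\theta_P/2$. Its negative layer has mass $\Lambda$. It carries the clusters in $J$ and mass $u$ of the remainder.

Place the other negative mass at the point $(x_0,x)=(-|t_1|-1,0)$. Place the other positive mass $\theta'\ge\theta_P/2$ at $(|t_1|+1,0)$. Give the latter point the hardness $h'\in[0,h]$ for which $\theta'(h-h')/(1-h)=\Delta-\Lambda$, which is possible because $\Delta\le h\theta'$. This instance has the required parameters, and only its block depends on $v$.

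**Hiding the Direction.** Let $G$ be the standard Gaussian on $\mathbb R^d$ and $\psi_j$ the orthonormal Hermite polynomials. The following lemma is the usual correlation argument [7, 11].

**LEMMA 2.** *Let $W$ be supported on $[t_1-1,t_q+1]$ with density at most $1/\tau$, and put $a_j=\mathbb E_W\psi_j$. Suppose $\gamma\ge\tau$ and $\gamma^2\ge\sum_{j\ge1}a_j^2d^{-j/10}$. For any fixed $\phi:\mathbb R^d\to[-1,1]$ and a uniformly random unit vector $v$,*

$$\Pr_v\big[\,|\mathbb E_{G_v^W}\phi-\mathbb E_G\phi|>2\gamma\,\big]\le C\tau^{-3}\exp(-d^{4/5}/2).$$

PROOF. Let $f_v=dG_v^W/dG\le C/\tau$. The Hermite expansion in $L^2(G)$ gives

$$\langle f_v-1,f_{v'}-1\rangle=\sum_{j\ge1}a_j^2(v\cdot v')^j .$$

This has magnitude at most $C/\tau$ always, and at most $\gamma^2$ when $|v\cdot v'|\le d^{-1/10}$. For fixed $v$, the latter condition fails on a set of $v'$ of measure at most $2\exp(-d^{4/5}/2)$.

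Suppose the event in the lemma has measure $p>0$. Let $\bar f$ be the average of $\pm(f_v-1)$ over the event, with the sign of $\langle\phi,f_v-1\rangle$. Then

$$4\gamma^2\le\langle\phi,\bar f\rangle^2\le\|\bar f\|^2\le\gamma^2+\frac{2C}{\tau p}\exp(-d^{4/5}/2).$$

Rearranging and using $\gamma\ge\tau$ proves the claim. □

PROOF OF THEOREM 4. Cramér's inequality $|\psi_j(t)|\le1.09\,e^{t^2/4}$ gives $|a_j|\le C$ for all $j$. So Lemma 2 always applies with $\gamma=Cd^{-1/20}$. We use this value for the two laws of $v\cdot x$ in the block given $y$.

Given $\hat y$ instead, the law of $v\cdot x$ is the quadrature rule with each node moved by at most $\tau$. Hence $|a_j|\le C\tau$ for $1\le j<2q$. Since $d^{-2q/10}=\tau^2$, for these two laws we may take $\gamma=C\tau\le d^{-k}/2$.

Define the *null* distribution of $(x,\hat y)$ by replacing $x$ in the block with an independent draw from $G$. It does not depend on $v$. The oracle returns the null expectation whenever that answer is valid, and the true expectation otherwise.

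Fix the learner's random bits and a raw sample $S$, and run the learner with null answers. Its queries and its output $A_S$ do not depend on $v$. Call $v$ *bad for $S$* if the deviation in Lemma 2 occurs in either of the following cases:

- for a query restricted to $x_0=0$ and to one value of $\hat y$, under the law given that $\hat y$;
- for the indicator of $A_S$ restricted to $x_0=0$, under either law given $y$.

By a union bound, for every $S$ the bad vectors have measure at most $\exp(O(d^{3/4})-d^{4/5}/2)$.

We must account for the dependence of $S$ on $v$. Consider a reference law that agrees with the instance outside the block. Inside the block it has $x\sim G$ and, independently, $(y,\hat y)$ uniform on $\{\pm1\}^2$. This law does not depend on $v$, and one triple has density at most $C/\tau$ with respect to it. Thus, when $v$ is uniform and $S$ comes from the instance indexed by $v$,

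$$\Pr[v\text{ is bad for }S]\le(C/\tau)^{d^{3/4}}\exp\big(O(d^{3/4})-d^{4/5}/2\big)=o(1).$$

If $v$ is not bad, all null answers are valid and the learner outputs $A_S$. Let $g$ be the $G$-measure of the section of $A_S$ at $x_0=0$. Both true classes of the block assign $A_S$ probability $g\pm O(d^{-1/20})$. Since $M\ge2\Lambda$,

$$R(A_S)\ge\Lambda(1-g)+(M-\Lambda)g-o(1)\ge\Lambda-o(1).$$

Averaging over the random bits and over $v$ yields a fixed $v$ with the stated property. □

*Remark 4.* As $\epsilon\to0$, the bound of Theorem 3 tends to $\Lambda(\Delta)$, so the two theorems match in this range of $\Delta$. For a single cluster with $\pi_1=\Delta$, we have $\theta_{\tilde P}=1-h$ exactly. There a restricted learner cannot beat the classifier that labels everything positive, so the threshold in Corollary 1(b) is sharp for such learners.

*Remark 5.* Probes are not statistical queries, which is why Definition 4 also grants raw examples. For fixed $K$ and $\epsilon$, our learner uses only $O(\sqrt d)$ probes. Its other steps read raw examples too, and we have not placed the whole algorithm in the restricted model. Theorem 4 is therefore not a lower bound against all polynomial-time algorithms.

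## 6 CONCLUSION

We have studied the cost of overestimated importance weights when a halfspace is learned from one-sided inaccurate supervision. By probing with unlabeled data, a learner confines its errors to whole log-concave clusters and the unstructured remainder. The linear cost in the surplus then becomes a subset sum, which statistical query learners cannot improve when the surplus is small. In particular, for a clustered negative class it suffices to keep the surplus below the mass of the lightest cluster.

Our analysis requires separable true labels and weights that err upward, and we have not optimized the number of labeled examples. Extending the result to underestimated weights, overlapping classes and kernel classifiers remains open.
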